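# When Known Noise Stops Helping: A Dimension Threshold for Offline Reinforcement Learning without Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) is intractable in general if one assumes only that the value class contains $Q^*$ and that the data cover every policy. The known hard instances conceal how random each transition is. We ask whether this barrier survives in the standard model of continuous control, $s'=f(s,a)+\xi$, where $f$ is arbitrary and the noise law $\mathcal N(0,I_d)$ is known. We prove that a sample size polynomial in the horizon $H$ suffices *if and only if* $d=O(\log H)$. For the upper bound we introduce *Extrapolated Noise Splitting (ENS)*, which estimates the Bellman error to accuracy $\epsilon$ from $\epsilon^{-O(1)}\exp(O(d^{1/3}\log^{2/3}(1/\epsilon)))$ ordinary transitions. The exponent $1/3$ is optimal among splitting rules. For the lower bound, which holds for all algorithms, we show that $H^{\tilde\Omega(\sqrt{\log H})}$ samples are necessary when $d=H$, even with two candidate value functions and constant concentrability.

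## 1 Introduction

Offline RL seeks a good policy from logged transitions. When the state space is large, the learner relies on a class $\mathcal Q$ of candidate value functions. Two natural requirements are that $\mathcal Q$ contains $Q^*$ (*realizability*) and that the data cover what any policy can reach (*concentrability*). Chen and Jiang (2019) conjectured that these two are not enough, and Foster et al. (2022) proved it.

The obstacle is the *double sampling* problem (Baird, 1995). The Bellman error involves the square of a conditional expectation, and a single next state cannot separate this square from the conditional variance. The difficulty disappears for deterministic systems. Continuous control appears almost as favorable, since there the randomness is usually modeled as additive Gaussian noise and its amount can be known in advance. This leads to our question:

> *Under **known Gaussian noise** and **arbitrary dynamics**, do realizability and concentrability suffice for offline RL with polynomially many samples?*

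By "arbitrary" we mean that the mean dynamics is only measurable, with no model class and no Bellman completeness. In a fixed dimension, estimating the Bellman error is a deconvolution problem, so the substance of the question is the role of the dimension $d$. There is one difficulty on each side:

**i)** Imitating two independent next states by direct deconvolution means removing half of the noise variance, at a cost exponential in $d$.

**ii)** A lower bound has to hide the conditional variance of the next value, although the learner knows both the noise law and the candidate value functions exactly.

In this work we overcome both. In Section 3 we introduce *Extrapolated Noise Splitting (ENS)*. It removes only a small fraction of the noise and recovers the rest from the spectral expansion of the Gaussian transition operator, whose eigenvalues do not depend on $f$. In Section 4 we show that ENS is polynomial when $d=O(\log H)$ and subexponential in $d$ in general. We then show that no algorithm is polynomial in $H$ once $d/\log H\to\infty$, and that none is polynomial in $(d,H)$.

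### 1.1 Related Work

Most guarantees for **offline RL with value function approximation** assume Bellman completeness or an auxiliary class that contains the Bellman backups (Munos and Szepesvári, 2008; Antos et al., 2008; Chen and Jiang, 2019). Xie and Jiang (2021) need only realizability, but require every transition law to be dominated by the data distribution. Gaussian transitions with unrestricted means violate that condition. Lower bounds for general MDPs are due to Foster et al. (2022), Jia et al. (2024) and, under partial coverage, Liu et al. (2026). We borrow from Foster et al. the device of a hidden set of reachable states.

On **double sampling**, Duan et al. (2021) show that minimizing the Bellman error from single samples can require a sample size polynomial in the number of states. Mhammedi et al. (2024) avoid the problem through resets. The closest work is that of Zhu and Ying (2020), who treat discretized diffusions by reusing the next increment as a second sample. They do not need to know the diffusion coefficient. They do need smooth dynamics, and their objective retains a bias, bounded by the order of the squared time step.

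Our tools come from **deconvolution and extrapolation**. Adding noise and extrapolating backwards is the SIMEX method (Cook and Stefanski, 1994), and opposite Gaussian perturbations are used in data fission (Leiner et al., 2025). Butucea and Comte (2009) estimate linear functionals in one-dimensional deconvolution. Recovering a power series at $0$ from its values near $1$ is studied by Borwein et al. (1999). Related arguments give the same exponents $1/3$ and $2/3$ in population recovery (Polyanskiy et al., 2017; De et al., 2020). Our lower bound combines their moment-matching method with the approximate degree of OR (Nisan and Szegedy, 1994; Bogdanov et al., 2016) and the detection boundary for sparse mixtures (Donoho and Jin, 2004).

## 2 Preliminaries

We consider an episodic MDP with states in $\mathbb R^d$, finitely many actions and horizon $H$. The initial distribution $\rho$ and the deterministic rewards $r_h$ are known, and rewards and returns lie in $[0,1]$. The transitions are
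$$s_{h+1}=f_h(s_h,a_h)+\xi_h,\qquad \xi_h\sim\mathcal N(0,I_d),$$
where each $f_h$ is unknown and measurable. Any known nonsingular covariance reduces to this case by a change of coordinates. We write $J(\pi)$ for the expected return of $\pi$ and $d_h^\pi$ for the law of $(s_h,a_h)$ under $\pi$.

For each $h$ the learner receives $n$ independent triples $(s,a,s')$ with $(s,a)\sim\mu_h$, independently across $h$. It also receives a finite class $\mathcal Q$ of tuples $Q=(Q_1,\dots,Q_H)$ with values in $[0,1]$. Put $V_h^Q=\max_aQ_h(\cdot,a)$ and $V^Q_{H+1}=0$. With $PV(x)=\mathbb E\,V(x+\xi)$, the Bellman error is
$$\mathcal E_h(Q)=\mathbb E_{\mu_h}\Big[\big(Q_h(s,a)-r_h(s,a)-PV^Q_{h+1}(f_h(s,a))\big)^2\Big].$$
After expanding the square, every term has an obvious unbiased estimate except $PV(f)^2$.

Throughout, $\varphi$ is the standard Gaussian density, $\Phi$ is its distribution function in one dimension, and $c,C>0$ are absolute constants.

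**Remark (Known Noise vs. a Known Model Class).** Model-based analyses of this system, such as that of Kakade et al. (2020), assume that $f$ lies in a class of bounded complexity and estimate it. Here $f$ cannot be estimated, because the data may never repeat a state.

## 3 Extrapolated Noise Splitting

We observe $s'=x+\xi$ with $x$ unknown, and want to estimate $PV(x)^2$. We look for a substitute for the second sample that works for all $V$ at once.

**Definition 1 (Splitting Rule).** A splitting rule is a random triple $(w,\zeta_1,\zeta_2)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$, drawn independently of the data and of $V$. Its *cost* is $\mathbb E|w|$. Its *bias* is
$$\sup_{x,\ \|V\|_\infty\le1}\Big|\mathbb E\big[w\,V(x+\xi+\zeta_1)V(x+\xi+\zeta_2)\big]-PV(x)^2\Big|.$$

### 3.1 Key Observation

Fix $x$ and $\|V\|_\infty\le1$. For independent standard Gaussian vectors $Z_1,Z_2$, define
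$$G(v,b)=\mathbb E\big[V(x+\sqrt vZ_1+\sqrt bZ_2)\,V(x+\sqrt vZ_1-\sqrt bZ_2)\big].$$
By adding noise to $s'$ we can estimate $G(v,b)$ without bias whenever $v\ge1$. The target is $G(\frac12,\frac12)$, which is far from this region. However, when $v+b=1$ the two perturbations are standard Gaussian with correlation $1-2b$, and the Hermite expansion (Appendix A) gives
$$\boxed{\ G(1-b,b)=S(1-2b),\quad S(t)=\sum_{k\ge0}W_kt^k,\quad W_k\ge0,\quad\sum_kW_k\le1,\quad S(0)=PV(x)^2.\ }\tag{1}$$
Thus $S$ is bounded by $1$ on the complex unit disc, whatever $x$, $V$ and $d$ are.

This suggests two extrapolations. The first goes from $v\ge1$ to $v=1-b$ for small $b\le\eta$. With $m$ nodes it is exponentially accurate in $m$ provided $\eta\lesssim\sqrt{m/d}$. The second goes from $t\approx1$ to $t=0$ and has error $e^{-\eta m}$ in every dimension. Setting $\eta m\approx\log(1/\epsilon)$ gives $m\approx d^{1/3}\log^{2/3}(1/\epsilon)$.

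### 3.2 Algorithm Description

Given an order $m\ge1$, define for $i,j\in\{1,\dots,m\}$
$$\eta=\frac1{300}\sqrt{\frac m{m+d}},\qquad v_i=1+\frac{i\eta}m,\qquad t_j=1-\eta-\frac{j\eta}m,\qquad b_j=\frac{1-t_j}2,$$
$$\lambda_{ij}=\prod_{l\ne i}\frac{1-b_j-v_l}{v_i-v_l},\qquad \omega_j=(1-t_j^2)\prod_{l\ne j}\frac{t_l(1-t_lt_j)}{t_l-t_j},\qquad B=\sum_{i,j}|\omega_j\lambda_{ij}|.$$

> **Algorithm 1: Extrapolated Noise Splitting (ENS)**
> 1. Draw $(i,j)$ with probability $|\omega_j\lambda_{ij}|/B$, and draw $Z_1,Z_2\sim\mathcal N(0,I_d)$.
> 2. Return $w=B\operatorname{sgn}(\omega_j\lambda_{ij})$ and $\zeta_{1,2}=\sqrt{v_i-1}\,Z_1\pm\sqrt{b_j}\,Z_2$.

> **Algorithm 2: Bellman Error Minimization with ENS**
> 1. For each triple $(s,a,s')$ at each step $h$, draw $(w,\zeta_1,\zeta_2)$ from Algorithm 1.
> 2. For each $Q\in\mathcal Q$, write $y=Q_h(s,a)-r_h(s,a)$ and $V=V^Q_{h+1}$. Let $\hat{\mathcal E}_h(Q)$ be the sample average of
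> $$y^2-2yV(s')+w\,V(s'+\zeta_1)V(s'+\zeta_2).$$
> 3. Return the greedy policy of $\hat Q\in\arg\min_Q\max_h\hat{\mathcal E}_h(Q)$.

The loss uses three evaluations of $V$ per transition. It needs no knowledge of $\mu_h$ and no auxiliary function class.

## 4 Theoretical Guarantees

### 4.1 Assumptions

**Assumption 1 (Realizability).** $Q^*\in\mathcal Q$.

**Assumption 2 (Concentrability).** $d_h^\pi\le C_\mu\,\mu_h$ for every policy $\pi$ and step $h$.

**Remark.** These assumptions are used only in the statements about policies. The statements about the Bellman error need neither.

### 4.2 Main Results

Define
$$\Gamma(d,L)=d^{1/3}L^{2/3}+L,\qquad \gamma(t)=\frac{\sqrt{\log t}}{\log\log t}.$$
Note that $\gamma(t)\to\infty$ as $t\to\infty$.

**Theorem 1 (Cost of Splitting).** Let $\epsilon\le1/2$ and $L=\log(1/\epsilon)$.

(a) For some $m\le C\,\Gamma(d,L)$, Algorithm 1 has bias at most $\epsilon$ and $|w|\le240^m$.

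(b) If $\epsilon\le c$ and $d\ge CL$, every splitting rule with bias at most $\epsilon$ has cost at least $\exp(c\,\Gamma(d,L))$.

**Theorem 2 (Upper Bounds).** Let $\epsilon\le1/2$ and $\iota=\log(2H|\mathcal Q|/\delta)$. For a suitable order $m$, each of the following holds with probability at least $1-\delta$.

(a) If $n\ge\iota\exp\big(C\,\Gamma(d,\log(1/\epsilon))\big)$, then $|\hat{\mathcal E}_h(Q)-\mathcal E_h(Q)|\le\epsilon$ for all $h$ and $Q$.

(b) Under Assumptions 1 and 2, if $n\ge\iota\exp\big(C\,\Gamma(d,\log(HC_\mu/\epsilon))\big)$, then Algorithm 2 returns an $\epsilon$-optimal policy.

The next two theorems apply to all algorithms, including those that know every $\mu_h$.

**Theorem 3 (Lower Bound for the Bellman Error).** Let $\epsilon\le c$, $L=\log(1/\epsilon)$ and $d\ge CL$. Any test that distinguishes $\mathcal E_1(Q)=0$ from $\mathcal E_1(Q)\ge\epsilon$ with probability $2/3$ on all instances with $H=2$ needs
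$$n\ge(1/\epsilon)^{c\,\gamma(d/L)}.$$

**Theorem 4 (Lower Bound for Offline RL).** Let $H\ge C$ and $d\ge C\log H$. Suppose an algorithm returns a $\frac13$-optimal policy with probability $2/3$ on every two-action instance that satisfies Assumptions 1 and 2 with $|\mathcal Q|=2$ and $C_\mu=32$. Then
$$n\ge\min\Big\{H^{c\,\gamma(d/\log H)},\ e^{c\sqrt H}\Big\}.$$

Theorems 2(b) and 4 together answer our question.

**Corollary 5 (Dimension Threshold).** Fix $\epsilon\le1/3$, $\delta\le1/3$, $C_\mu\ge32$ and $|\mathcal Q|\ge2$, and let $d=d(H)$. The sample complexity of offline RL is $H^{O(1)}$ if and only if $d=O(\log H)$. Taking $d=H$ shows that no bound polynomial in $(d,H)$ exists.

In the same way, the Bellman error can be estimated from $\epsilon^{-O(1)}$ samples if and only if $d=O(\log(1/\epsilon))$. Complete proofs are in Appendices B and C. We outline the lower bounds here.

*Proof Sketch.* Let $V$ be the product of the signs of $N$ coordinates, and let $R=\sqrt{2\log N}$. If $x\in\{\pm R\}^N$, then $V(x+\xi)$ is nearly deterministic. If any coordinate of $x$ is zero, it is a fair coin. After the noise is added, a zero coordinate is hard to tell from the coordinates that started at $\pm R$ and drifted inwards, unless it lands within about $(\log R)/R$ of the origin.

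By matching moments in the number of zeros and taking tensor powers, we obtain two nearly indistinguishable priors on $x$. Under one the coin is exactly fair. Under the other it has a small bias of hidden sign.

The hard MDP adds such coins to two counters, one fair and one biased. The sign is positive on the states that policies typically reach, but it looks random in the data. The bias accumulates over the episode, and the best action depends on which counter is biased. The value function depends only on the fair counter, which gives exact realizability with two candidates. ∎

**Compared with Foster et al. (2022) and Duan et al. (2021).** Their lower bounds grow without limit with the number of states. Theorem 2 shows that this cannot happen under Gaussian noise when $d$ is held fixed. Theorems 3 and 4 show that a superpolynomial barrier nevertheless remains when every transition law is a translate of one known Gaussian. As in the first construction of Foster et al., our data distribution is not the occupancy measure of a policy.

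## 5 Conclusion

Known Gaussian noise replaces Bellman completeness at polynomial cost exactly when the dimension is at most logarithmic in the horizon. Above this threshold we determined the optimal cost of splitting rules, up to the constant in the exponent. We did not determine the exact growth for unrestricted algorithms. At $d=H$ it lies between $\exp(\tilde\Omega(\log^{3/2}H))$ and $\exp(\tilde O(H^{1/3}))$. Our constants are not optimized, and the results should be read asymptotically.

## A Background

We use the following classical facts.

1. **Hermite expansion** (O'Donnell, 2014, Chapter 11). If $X,X'$ are jointly Gaussian standard vectors with cross-covariance $tI$, then $\mathbb E\,g(X)g(X')=\sum_kW_kt^k$. Here $W_k$ is the squared norm of the degree-$k$ Hermite component of $g$, so $W_0=(\mathbb Eg)^2$ and $\sum_kW_k=\mathbb Eg^2$.
2. **Markov's inequality.** A polynomial $T$ of degree at most $k$ satisfies $\|T'\|_\infty\le2k^2\|T\|_\infty/l$ on an interval of length $l$.
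3. **Gaussian balls.** Among balls of a given radius, the centered one has the largest Gaussian measure. Also $\mathbb P(\chi_d^2\le d)\ge1/2$. For $a\in(0,1)$, the probability $\mathbb P(\chi_d^2\le ad)$ is at most both $e^{-d(1-a)^2/4}$ and $(ea)^{d/2}$.
4. **Paley–Wiener theorem.** Let $\psi$ be analytic on $\operatorname{Re}\tau>0$ with $\sup_{x>0}\int|\psi(x+iy)|^2dy\le2\pi M$. Then $\psi(\tau)=\int_0^\infty e^{-\lambda\tau}g(\lambda)\,d\lambda$ for some $g$ with $\|g\|_2^2\le M$.

## B Technical Proofs of the Upper Bounds

### B.1 Proof of Theorem 1(a)

**Lemma 6 (Extrapolation in the Variance).** For each $j$,
$$\Big|G(1-b_j,b_j)-\sum_i\lambda_{ij}G(v_i,b_j)\Big|\le\Big(\frac{4\sqrt e}{300}\Big)^m,\qquad\sum_i|\lambda_{ij}|\le(4e)^m.$$

*Proof.* Let $\varphi_v$ be the density of $\mathcal N(0,vI_d)$. For $v',v''$ near $v$, a Gaussian integral gives
$$\int\frac{\varphi_{v'}\varphi_{v''}}{\varphi_v}=\Big(1-\frac{(v'-v)(v''-v)}{v^2}\Big)^{-d/2}.$$
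Differentiating $m$ times in each of $v'$ and $v''$ at $v$, we obtain
$$\int\frac{(\partial_v^m\varphi_v)^2}{\varphi_v}=\frac{(m!)^2}{v^{2m}}\binom{m+d/2-1}{m}\le\frac{(m!)^2}{v^{2m}}\Big(\frac{e(m+d)}m\Big)^m.$$
For fixed $b$, the value $G(v,b)$ is the integral against $\varphi_v$ of a fixed function bounded by $1$. By Cauchy–Schwarz, for $v\ge1/2$,
$$|\partial_v^mG(v,b)|/m!\le2^m\big(e(m+d)/m\big)^{m/2}.$$

The $\lambda_{ij}$ are the Lagrange weights at the point $1-b_j$. Since $b_j\le\eta$, every node $v_l$ is within $2\eta$ of this point. The interpolation error is therefore at most $\big(4\eta\sqrt{e(m+d)/m}\big)^m$, which is the first claim. For the second,
$$\sum_i|\lambda_{ij}|\le\sum_i\frac{(2m)^{m-1}}{(i-1)!\,(m-i)!}=\frac{(4m)^{m-1}}{(m-1)!}\le(4e)^m.\qquad∎$$

**Lemma 7 (Extrapolation in the Correlation).** We have $|S(0)-\sum_j\omega_jS(t_j)|\le e^{-\eta m}$ and $\sum_j|\omega_j|\le(8e)^m$.

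*Proof.* The Blaschke product $\mathcal B(z)=\prod_j\frac{t_j-z}{1-t_jz}$ has modulus one on the unit circle, and $\omega_j=-\mathcal B(0)/(t_j\mathcal B'(t_j))$. The residue theorem gives
$$S(0)-\sum_j\omega_jS(t_j)=\frac1{2\pi i}\oint_{|z|=1}\frac{\mathcal B(0)S(z)}{z\,\mathcal B(z)}\,dz.$$
By (1), the right side has modulus at most $\mathcal B(0)=\prod_jt_j\le e^{-\eta m}$.

Since $1-t_lt_j\le4\eta$, we have $|\omega_j|\le(4m)^{m-1}/((j-1)!\,(m-j)!)$. Summing as in Lemma 6 gives the second claim. ∎

The estimate produced by Algorithm 1 has mean $\sum_{i,j}\omega_j\lambda_{ij}G(v_i,b_j)$, and $G(1-b_j,b_j)=S(t_j)$. Its bias is therefore at most
$$e^{-\eta m}+(32e^{3/2}/300)^m\le e^{-\eta m}+2^{-m}\le2e^{-\eta m}.$$
Because $\eta m=m^{3/2}/(300\sqrt{m+d})$, this is at most $\epsilon$ for some $m\le C\,\Gamma(d,L)$. Finally, $B\le(32e^2)^m\le240^m$. ∎

### B.2 Proof of Theorem 2

(a) Choose $m$ so that the bias is at most $\epsilon/2$. The summands of $\hat{\mathcal E}_h(Q)$ are independent and bounded by $B+3$, and their mean is within $\epsilon/2$ of $\mathcal E_h(Q)$. By Hoeffding's inequality and a union bound, with probability $1-\delta$ all deviations from the mean are at most $(B+3)\sqrt{2\iota/n}\le\epsilon/2$.

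(b) We use the telescoping argument of Xie and Jiang (2020). Let $\Delta_h=Q_h-r_h-PV_{h+1}^Q(f_h)$. Since $Q_h\le V_h^Q$, every policy $\pi$ satisfies
$$\sum_h\mathbb E_{d_h^\pi}\Delta_h\le\mathbb E_\rho V_1^Q-J(\pi),$$
with equality for the greedy policy $\pi_Q$. Hence
$$J(\pi^*)-J(\pi_Q)\le\sum_h\big(\mathbb E_{d_h^{\pi_Q}}\Delta_h-\mathbb E_{d_h^{\pi^*}}\Delta_h\big)\le2H\sqrt{C_\mu\max_h\mathcal E_h(Q)}.$$
Apply (a) with accuracy $\epsilon'=\epsilon^2/(8H^2C_\mu)$. Since $\mathcal E_h(Q^*)=0$, we get $\max_h\mathcal E_h(\hat Q)\le2\epsilon'$, and the claim follows. ∎

## C Technical Proofs of the Lower Bounds

### C.1 Hiding a Fair Coin

Let $\operatorname{par}(y)=\prod_l\operatorname{sgn}(y_l)$, with $\operatorname{sgn}(0)=0$. Put
$$u(x)=P\operatorname{par}(x)=\prod_l\big(2\Phi(x_l)-1\big).$$

**Lemma 8 (Hidden Coin).** Let $N\ge C$ and $p\ge1$ be integers. There are finitely supported probability measures $\nu_0,\nu_+,\nu_-$ on $\mathbb R^{Np}$ such that, with $\nu_1=(\nu_++\nu_-)/2$:

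(a) $u=0$ on the support of $\nu_0$;

(b) $\mathbb E_{\nu_+}u=-\mathbb E_{\nu_-}u\ge8^{-p}$;

(c) $\mathrm{TV}(\nu_0*\varphi,\nu_1*\varphi)\le e^{-cp\,\gamma(N)}$.

*Proof.* Let $R=\sqrt{2\log N}$ and $k=\lfloor R/(720\log R)\rfloor$. For large $N$ we have $k\ge3$, $k\ge c\gamma(N)$ and $9k^2\le N$. Define
$$\Pi_t=\Big(\big(1-\tfrac tN\big)\frac{\delta_R+\delta_{-R}}2+\frac tN\delta_0\Big)^{\otimes N}.$$
For $t\in[0,9k^2]$ this is a probability measure. Its restriction to $\{\pm R\}^N$ is uniform, with total mass $\psi(t)=(1-t/N)^N$.

*Step 1: matching moments.* Suppose a polynomial $T$ of degree at most $k$ were within $1/4$ of $\psi$ on $[0,9k^2]$. Then $|T-\frac12|\le\frac34$, so Markov's inequality gives $|T'|\le\frac16$, and thus $T(0)-T(2)\le\frac13$. But $T(0)-T(2)\ge1-e^{-2}-\frac12>\frac13$, a contradiction.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\kappa$ on $[0,9k^2]$ with total variation norm $1$ that annihilates all polynomials of degree at most $k$ and has $\int\psi\,d\kappa\ge1/4$. Put $\Pi=\int\Pi_t\,d\kappa(t)$.

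*Step 2: a bound for complex $t$.* We have $\Pi_t*\varphi=\big(q+\frac tN(\varphi-q)\big)^{\otimes N}$, where
$$q(y)=\tfrac12\big(\varphi(y-R)+\varphi(y+R)\big)=\varphi(y)\cosh(Ry)/N.$$
Each factor equals $q\cdot(1+z)$ with $z(y)=t(\operatorname{sech}(Ry)-1/N)$, and $\int zq=0$. Every complex $z$ satisfies
$$|1+z|\le1+\operatorname{Re}z+\min\{2|z|,\,|z|^2/2\}.$$

Let $|t|=\tau:=90k^2$ and $y_0=2(\log\tau)/R$. Use the first term of the minimum on $|y|\le y_0$, where $N|z|q=\tau|\varphi-q|\le\tau/2$. Use the second elsewhere, where $N|z|^2q\le\tau^2(2e^{-Ry_0}\varphi+q/N)$. For large $N$ we have $\tau\le R^2$ and $\tau^2\le 2N$, so
$$\log\|\Pi_t*\varphi\|_1\le N\big(\|q(1+z)\|_1-1\big)\le2\tau y_0+\tau^2e^{-Ry_0}+\frac{\tau^2}{2N}\le\frac{720k^2\log R}R+2\le k+2.$$

*Step 3: cancellation.* Write $\Pi_t*\varphi=\sum_ja_jt^j$ with $a_j\in L^1$. Cauchy's formula on $|t|=\tau$ gives $\|a_j\|_1\le e^{k+2}\tau^{-j}$. The measure $\kappa$ removes the terms with $j\le k$ and is supported on $[0,\tau/10]$. Hence
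$$\|\Pi*\varphi\|_1\le e^{k+2}\sum_{j>k}10^{-j}\le e^{-k}.$$

*Step 4: tensor powers.* The signed measure $\Pi^{\otimes p}$ on $\{-R,0,R\}^{Np}$ has total mass $0$ and norm at most $1$. It is positive at every point of $\mathcal Z=\{\pm R\}^{Np}$, and gives $\mathcal Z$ mass at least $4^{-p}$. Write its Jordan decomposition as $m_0(\nu_1-\nu_0)$, with probability measures $\nu_0,\nu_1$ and $4^{-p}\le m_0\le1$.

Then $\nu_0(\mathcal Z)=0$. Every point outside $\mathcal Z$ has a zero coordinate, which proves (a). Also $\|(\nu_1-\nu_0)*\varphi\|_1\le4^pe^{-kp}\le e^{-kp/2}$, which proves (c).

For (b), note that $2N\Phi(-R)\le2N\varphi(R)/R\le1/2$. So $|u|=(1-2\Phi(-R))^{Np}\ge2^{-p}$ on $\mathcal Z$, and $\mathbb E_{\nu_1}|u|\ge8^{-p}$. Negating the first coordinate preserves $\nu_1$ and negates $u$. Let $\nu_+$ be the law obtained by drawing $x\sim\nu_1$ and negating its first coordinate if $u(x)<0$. Let $\nu_-$ be the image of $\nu_+$ under that negation. Then $\nu_1=(\nu_++\nu_-)/2$ and (b) holds. ∎

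### C.2 Proof of Theorem 3

Let $p$ be the largest integer with $64^{-p}\ge5\epsilon$, and let $N=\lfloor d/p\rfloor$. Then $p\ge cL$ and $N\ge d/L$. Let $\operatorname{par}$ act on the first $Np$ coordinates. Take a single action, $\rho=\mu_1=\mu_2=\mathcal N(0,I_d)$, and
$$r_1=0,\qquad Q_1=\tfrac12,\qquad Q_2=r_2=\tfrac12(1+\operatorname{par}),\qquad f_2=0.$$
Then $\mathcal E_1(Q)=\frac14\mathbb E\,u(f_1(s))^2$.

Partition $\mathbb R^d$ into $M$ cells of equal $\mu_1$-mass. Under hypothesis $i\in\{0,1\}$, let $f_1$ be constant on each cell, with independent values drawn from $\nu_i$ and padded with zeros. If $i=0$, then $\mathcal E_1(Q)=0$. If $i=1$, then $\mathcal E_1(Q)\ge\epsilon$ with probability tending to $1$ as $M\to\infty$, because $\mathbb E_{\nu_1}u^2\ge64^{-p}$.

Except with probability $n^2/M$, the sampled states lie in distinct cells. In that case the relevant coordinates of the next states are independent draws from $\nu_i*\varphi$. So the two laws of the data are within $ne^{-cp\gamma(N)}+n^2/M$ in total variation. Letting $M\to\infty$, a successful test requires $ne^{-cp\gamma(N)}\ge1/3$, which gives the claim. ∎

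### C.3 Proof of Theorem 4

**Parameters.** Put
$$p=\Big\lfloor\frac{\log H}{2\log64}\Big\rfloor,\qquad N=\Big\lfloor\frac{d-7}{2p}\Big\rfloor\ge\frac d{\log H},\qquad\alpha=8^{-p},\qquad\epsilon_H=e^{-\sqrt H/32}.$$
Then $\alpha^2H\ge\sqrt H$. Take the measures of Lemma 8, and let $\delta_0=e^{-cp\gamma(N)}$ be the bound in its part (c).

Let $[t]$ denote the integer nearest to $t/\Lambda$. A coordinate of $f$ equal to $\Lambda$ times an integer is decoded correctly from the next state, except with probability $\epsilon_\Lambda=2\Phi(-\Lambda/2)$. We call the exception a *rounding error*, and choose $\Lambda$ so that $H\epsilon_\Lambda\le\epsilon_H$. Let $M$ be a large integer.

**States.** The actions are $0$ and $1$. A state has the following coordinates.

| Coordinates | Role | Decoded value |
|---|---|---|
| $y^1,y^2\in\mathbb R^{Np}$ and $c^1,c^2\in\mathbb R$ | coins and counters | $K^j=[c^j]+\operatorname{par}(y^j)$ |
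| $z=(z^1,z^2)\in\mathbb R^2$ | address and key | $A=[z^1]\bmod M$, $\ W=[z^2]\bmod2$ |
| $l\in\mathbb R$ | flag | $F=[l]\bmod2$ |
| $g\in\mathbb R^{d-2Np-5}$ | random seeds | $A'=\lfloor M\Phi(g^1)\rfloor$, $\ U=\Phi(g^2)$ |

Write $X=(y^1,y^2,c^1,c^2,l)$, and define
$$T_1=\mathbf 1\{K^2<\alpha H/4\},\qquad T_2=\mathbf 1\{K^1\ge\alpha H/4\}.$$
Let $\mathsf U$ be the law of $\Lambda(A_0,W_0)+\mathcal N(0,I_2)$, where $(A_0,W_0)$ is uniform on $\{0,\dots,M-1\}\times\{0,1\}$. Under $\rho$ we have $X=0$, with $z\sim\mathsf U$ and $g\sim\mathcal N(0,I)$ independent. The only nonzero reward is $r_H=F$.

**Dynamics.** An instance consists of a family index $i\in\{1,2\}$, hidden bits $\beta_{h,A}$, and hidden shifts $\theta_{h,A}\in[0,1)$.

For $\sigma\in\{0,1\}$, consider the product law on $(y^1,y^2)$ in which $y^{3-i}\sim\nu_0$, while $y^i\sim\nu_+$ if $\sigma=0$ and $y^i\sim\nu_-$ if $\sigma=1$. Let $\Psi_{i,\sigma}$ map $[0,1)$ into the support of this law and push the uniform distribution onto it.

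For $h<H$, put $\sigma=W\oplus\beta_{h,A}$. The vector $f_h(s,a)$ has coordinates
$$(y^1,y^2)=\Psi_{i,\sigma}\big((U+\theta_{h,A})\bmod1\big),\qquad c^j=\Lambda K^j,\qquad z=\Lambda(A',\beta_{h+1,A'}),\qquad g=0,$$
$$l=\Lambda a\ \text{ if }h=1,\qquad l=\Lambda F\ \text{ if }1<h<H-1,\qquad l=\Lambda(F\oplus T_i)\ \text{ if }h=H-1.$$
Set $f_H=0$.

**Step 1: realizability.** Fix the family $i$. From any state, $K^{3-i}$ changes by a rounding term plus an independent sign. By Lemma 8(a), this sign is exactly fair. Also, $T_i$ is a function of $K^{3-i}$.

So $(K^{3-i},F)$ is a controlled Markov chain whose transitions do not involve $(\beta,\theta)$, and it determines the reward. By backward induction, all instances in family $i$ have the same optimal value function $Q^{(i)}$. Take $\mathcal Q=\{Q^{(1)},Q^{(2)}\}$.

**Step 2: the families need opposite actions.** Only the first action $a_1$ has any effect, and both counters start at $0$. By Hoeffding's inequality, a sum of at most $H$ independent signs deviates from its mean by $\alpha H/4$ in a given direction with probability at most
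$$e^{-\alpha^2H/32}\le\epsilon_H.\tag{2}$$
Thus, with probability at least $1-3\epsilon_H\ge0.9$, neither the flag nor the fair counter suffers a rounding error, and $K^{3-i}<\alpha H/4$ at step $H-1$. On this event the return is $1-a_1$ in family 1 and $a_1$ in family 2.

A policy with $\mathbb P(a_1=1)=\bar a$ therefore loses at least $0.8\bar a$ in family 1 and at least $0.8(1-\bar a)$ in family 2. No policy is $\frac13$-optimal in both.

**Step 3: concentrability.** Fix an instance and a constant first action $a$. For $h\ge2$, the pair $z_h$ depends only on the seed $g_{h-1}^1$ and on its own noise. Hence $z_1,z_2,\dots$ are independent, and each has law at most $2\mathsf U$.

The bit $\sigma_h$ is a function of $z_h$. It is fair for $h=1$. For $h\ge2$ it equals $0$ unless $z_h$ suffers a rounding error, so $\mathbb P(\sigma_h=1)\le2\epsilon_\Lambda$.

Given all the $z_h$, the variables $(U_h+\theta_{h,A_h})\bmod1$ are independent and uniform. It follows that $X_h$ is obtained from $(\sigma_1,\dots,\sigma_{h-1})$ through a Markov kernel that depends only on $(i,a)$. It also follows that $X_h$, $z_h$ and $g_h$ are independent.

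Let $\mathsf L_h^{i,a}$ be the output law of this kernel when the bits are independent, $\sigma_1$ is fair, and $\mathbb P(\sigma_t=1)=2\epsilon_\Lambda/(1+2\epsilon_\Lambda)$ for $t\ge2$. The true law of $X_h$ is at most $(1+2\epsilon_\Lambda)^H\mathsf L_h^{i,a}\le2\mathsf L_h^{i,a}$. Define
$$\mu_h=\Big(\frac14\sum_{i,a}\mathsf L_h^{i,a}\Big)\otimes\mathsf U\otimes\mathcal N(0,I)\otimes\mathrm{Unif}\{0,1\},$$
which is the same for all instances. The state law of any policy is at most the sum of the state laws for the two constant first actions. This sum is at most $16$ times the state marginal of $\mu_h$. Hence $d_h^\pi\le32\mu_h$.

**Step 4: $T_1$ and $T_2$ agree on the data.** Consider $\mathsf L^{i,a}_{H-1}$. Except with probability $4\epsilon_H$, neither counter suffers a rounding error and $\sigma_t=0$ for all $t\ge2$. On this event each counter is a sum of $H-2$ independent signs. By Lemma 8, $K^{3-i}$ has mean $0$ and $K^i$ has mean at least $\alpha(H-3)\ge\alpha H/2$.

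By (2), we have $K^i\ge\alpha H/4>K^{3-i}$ except with further probability $2\epsilon_H$. For either value of $i$, this implies $T_1=T_2$. Therefore $\mu_{H-1}(T_1\ne T_2)\le6\epsilon_H$.

**Step 5: the families are indistinguishable.** Draw all $\beta_{h,A}$ and $\theta_{h,A}$ independently and uniformly. The sampled state-action pairs are independent of these and have the same law in both families. Condition on the sampled pairs. Except with probability $2Hn^2/M+6n\epsilon_H$, both of the following hold:

- For every $h$, the addresses $A$ in the step-$h$ sample and the addresses $A'$ in the step-$(h-1)$ sample are all distinct.
- $T_1=T_2$ on the entire step-$(H-1)$ sample.

In this case each sampled transition uses its own hidden variables $(\beta_{h,A},\theta_{h,A},\beta_{h+1,A'})$. The next states are therefore independent, and each $\sigma$ is a fair bit.

For $h<H$, the block $(y^1,y^2)$ of a next state has law $(\nu_1*\varphi)\otimes(\nu_0*\varphi)$ in family 1, and the reversed product in family 2. The other coordinates are independent of this block and have the same law in both families. The two laws of the data are thus within
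$$2nH\delta_0+6n\epsilon_H+2Hn^2/M$$
in total variation.

By Step 2, a successful algorithm identifies the family with probability $2/3$, so this quantity is at least $1/3$. Letting $M\to\infty$ gives $n\ge1/(6H\delta_0+18\epsilon_H)$. When $H$ and $d/\log H$ exceed a large enough constant, $H\delta_0\le H^{-c\gamma(d/\log H)}$. The theorem follows after decreasing $c$. ∎

### C.4 Proof of Theorem 1(b)

Let $\ell=L/400$ and $\psi(\tau)=e^{-\ell/\tau}\tau^2/(1+\tau)^3$. On $\operatorname{Re}\tau>0$ we have $|\psi|\le1/|1+\tau|$ and $|\psi'|\le(\ell+5)/|1+\tau|$. Applying the Paley–Wiener theorem to $\psi$ and $\psi'$ gives $\psi(\tau)=\int_0^\infty e^{-\lambda\tau}g(\lambda)\,d\lambda$ for a real $g$ with
$$\|g\|_1\le\|g\|_2+\|\lambda g\|_2\le\ell+6.$$
The identity extends to $\tau=0$ by continuity, with $\psi(0)=0$.

Let $\mathcal K$ be the centered ball of radius $\sqrt d$, and write $\tau(y,y')=\|y-y'\|^2/(2d)$. We test the rule at $x=0$ on a truncated random Fourier feature (Rahimi and Recht, 2007):
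$$V(y)=\mathbf 1_{\mathcal K}(y)\cos(\langle\Omega,y\rangle+\phi),\qquad\Omega\sim\mathcal N(0,\tfrac\lambda dI_d),\quad\phi\sim\mathrm{Unif}[0,2\pi].$$
It satisfies $\mathbb E\,V(y)V(y')=\frac12\mathbf 1_{\mathcal K}(y)\mathbf 1_{\mathcal K}(y')e^{-\lambda\tau(y,y')}$.

Average the bias bound over $V$ and integrate against $2g(\lambda)\,d\lambda$. With $k(y,y')=\mathbf 1_{\mathcal K}(y)\mathbf 1_{\mathcal K}(y')\psi(\tau(y,y'))$ and an independent copy $\xi'$ of $\xi$, this gives
$$\big|\mathbb E[w\,k(\xi+\zeta_1,\xi+\zeta_2)]-\mathbb E\,k(\xi,\xi')\big|\le2\epsilon(\ell+6).\tag{3}$$

*The first term is small.* Fix $\zeta_1,\zeta_2$ and put $\tau=\tau(\zeta_1,\zeta_2)$. If both $\xi+\zeta_1$ and $\xi+\zeta_2$ lie in $\mathcal K$, the parallelogram law gives $\|\xi+(\zeta_1+\zeta_2)/2\|^2\le d(1-\tau/2)$. By Fact 3, this has probability at most $e^{-d\tau^2/16}$. Treating $\tau\le(\ell/d)^{1/3}$ and $\tau>(\ell/d)^{1/3}$ separately, we get
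$$0\le\mathbb E_\xi\,k(\xi+\zeta_1,\xi+\zeta_2)\le e^{-\ell/\tau-d\tau^2/16}\le e^{-d^{1/3}\ell^{2/3}/16}.$$

*The second term is large.* Both $\xi$ and $\xi'$ lie in $\mathcal K$ with probability at least $1/4$, and then $\tau(\xi,\xi')\le2$. Moreover, $\tau(\xi,\xi')$ has the law of $\chi_d^2/d$, so it is below $1/200$ with probability at most $1/8$. Hence $\mathbb E\,k(\xi,\xi')\ge ce^{-200\ell}=c\sqrt\epsilon$.

For small enough $\epsilon$, inequality (3) now yields
$$\mathbb E|w|\ge\frac c2\sqrt\epsilon\,\exp\big(d^{1/3}\ell^{2/3}/16\big).$$
When $d\ge CL$, the right side is at least $\exp(c'\,\Gamma(d,L))$ for an absolute constant $c'>0$. ∎
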